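# Surplus Alarms And Revised Labels Within A Long Anomaly

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential anomaly detectors such as SCAPA bound their work per observation by capping the length of a segment at $m$. A longer anomaly must then be reported in pieces. We ask how long it takes before more pieces are reported than are needed to cover the data. The setting is a persistent Gaussian mean shift, bounded away from zero, against a known baseline. Point and collective anomalies share a penalty $\lambda\to\infty$, with $m/\lambda\to\infty$ and $\log m=o(\lambda)$. We determine the waiting time in probability, up to constants and uniformly in the size of the shift. It is asymptotic to $m\lambda/(2\log(m/\lambda))$ for a fixed shift, and of order $m\lambda^2/(\log\lambda)^{3/2}$ for very large shifts. Without the cap it is at least exponential in $\lambda$. On the scale of this waiting time, one new observation can rewrite a positive fraction of the whole reported history. A recursion with at most twice as many candidates restores the exponential guarantee.

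## 1 Introduction

Minimising a penalised cost is a standard way of segmenting a time series (Yao, 1988; Jackson et al., 2005; Killick et al., 2012). CAPA (Fisch et al., 2018) uses it to separate point and collective anomalies from a baseline, and SCAPA (Fisch et al., 2020) applies CAPA to a data stream. To limit the work per observation, SCAPA allows no segment longer than $m$. Windows of this kind have a long history (Willsky and Jones, 1976; Lai, 1998), and their effect on the first alarm is well understood. In particular, Fisch et al. (2020) show that the run length to false alarm is exponential in the penalty $\lambda$. They also show that a window somewhat longer than $\lambda/\mu^2$ asymptotically adds no delay in detecting a shift of size $\mu$.

Unlike a stopping rule, SCAPA continues after its first alarm. Fisch et al. (2020, Section 3.1) remark that a strong anomaly longer than $m$ is fitted as a series of shorter ones, and Juodakis and Marsland (2020) observe such fragmentation in simulations. We know of no result on the number of pieces. Consistency theory does not apply, because the true segmentation is not admissible. Since each piece costs $\lambda$, one might expect at most $\lceil n/m\rceil$ pieces after $n$ observations, for an exponentially long time.

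Our main contribution is to show that this expectation fails, and to find when. For a Gaussian mean shift with known baseline, under assumption (3.1) below, the first surplus piece appears after a number of windows that is only polynomial in $\lambda$. There are three regimes, according to the strength of the anomaly. In the strongest, the answer is governed by the factor $(\log n)^{3/4}$ of up-right matching (Shor, 1986; Rhee and Talagrand, 1988; Leighton and Shor, 1989). The same factor occurs in random field models (Ding and Wirth, 2023; Otto et al., 2025). We also show that the finite window does not confine revisions of the output to the recent past. The analogous question for online Viterbi decoding was studied by Šrámek et al. (2007).

Section 2 recalls the procedure. Section 3 states the results on surplus alarms and revisions, and Section 4 gives a remedy. The proofs are collected in the supplementary material.

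## 2 Background

Following the delay analysis of Fisch et al. (2020), we take the baseline to be $N(0,1)$ and known, and let the anomaly start at time zero:
$$x_t=\mu+\eta_t,\qquad \eta_1,\eta_2,\dots\ \text{i.i.d. } N(0,1).$$
Write $(s,e]=\{s+1,\dots,e\}$. A *report* on $(a,n]$ is a family $\mathcal I$ of $K$ disjoint segments $I_k=(s_k,e_k]\subseteq(a,n]$, listed from left to right, with $1\le |I_k|\le m$. Segments of length one are point anomalies, and the others are collective anomalies. The uncovered set $U$ is labelled typical. The cost of the report is
$$\sum_{t\in U}x_t^2+\sum_{k=1}^K\big[\mathrm{RSS}(I_k)+\lambda\big],\qquad \mathrm{RSS}(I)=\sum_{t\in I}(x_t-\bar x_I)^2 .$$
This is the change in mean cost of Fisch et al. (2020, Section 4), with minimum segment length two and both penalties equal to $\lambda$.

At time $n$, SCAPA returns the almost surely unique minimiser $\hat{\mathcal I}_n$ on $(0,n]$. It is computed from $F(0)=0$ and
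$$F(n)=\min\Big[F(n-1)+x_n^2,\ \min_{s\in\mathcal S_n}\big(F(s)+\mathrm{RSS}((s,n])+\lambda\big)\Big],\tag{2.1}$$
where $\mathcal S_n=\{s\ge0:n-m\le s<n\}$.

A time $a$ is a *cut* of a report if no segment contains both $a$ and $a+1$. If $a\le n$ is a cut of $\hat{\mathcal I}_n$, then the restriction of $\hat{\mathcal I}_n$ to $(0,a]$ is $\hat{\mathcal I}_a$.

## 3 Theory

We let $m$ and $\mu$ depend on $\lambda$, and assume that, as $\lambda\to\infty$,
$$m/\lambda\to\infty,\qquad \log m=o(\lambda),\qquad |\mu|\ge\mu_*\ \text{ for a fixed }\mu_*>0 .\tag{3.1}$$
The window is thus long enough for prompt detection, but not exponentially long.

### 3.1 The First Surplus Alarm

Let $\hat K_n$ be the number of segments in $\hat{\mathcal I}_n$. The time of the first *surplus alarm* is
$$T=\inf\{n:\hat K_n>\lceil n/m\rceil\}.$$
The strength of the anomaly enters through $\nu=m\,\Phi(-|\mu|/2)$, the expected number of observations per window that lie closer to $0$ than to $\mu$. Define
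$$N_*=\frac{\lambda^2}{(\log\lambda)^{3/2}+\lambda\log(1+\nu/\lambda)} .$$

**Proposition 1.** *Under (3.1), there are constants $0<c_*<C_*$, depending only on $\mu_*$, such that*
$$\mathbb P\big(c_*\,mN_*\le T\le C_*\,mN_*\big)\to1 .$$

**Proof:** Section 5.3.1.

Informally, a surplus segment costs $\lambda$ but frees $m$ units of length. These can be shared among all earlier boundaries, each of which then moves to a position that fits the noise slightly better. The many small gains eventually exceed $\lambda$. Their source depends on $\nu$.

| Regime | Order of $T/m$ | Source of the gain |
|---|---|---|
| $\nu\ge\lambda$ | $\lambda/\log(e\nu/\lambda)$ | Boundaries move onto stretches that look typical |
| $(\log\lambda)^{3/2}\le\nu\le\lambda$ | $\lambda^2/\nu$ | A few boundaries move onto single points that look typical |
| $\nu\le(\log\lambda)^{3/2}$ | $\lambda^2/(\log\lambda)^{3/2}$ | The segment means fit the noise better |

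However strong the anomaly, $T$ is therefore at most of order $m\lambda^2/(\log\lambda)^{3/2}=e^{o(\lambda)}$. For a fixed shift the constant can be identified, and it does not involve $\mu$.

**Proposition 2.** *Under (3.1), if $\mu\neq0$ is fixed, then*
$$T\Big/\frac{m\lambda}{2\log(m/\lambda)}\to1\quad\text{in probability.}$$

**Proof:** Section 5.3.2.

### 3.2 Revisions Of Past Output

Each step of (2.1) looks back only $m$ observations. The next result shows that its effect on the report can reach much further, even before any surplus alarm.

**Proposition 3.** *Assume (3.1), fix $\tau>0$, and let $n_0=m\lfloor\tau N_*\rfloor$.*

*(a) If $\tau<c_*$, there is an $\epsilon>0$ with the following property. With probability tending to one, for some $n\in[n_0,n_0+m/2)$, the reports $\hat{\mathcal I}_n$ and $\hat{\mathcal I}_{n+1}$ have no common cut in $[(1-\epsilon)n_0,n]$.*

*(b) Let $\mu\ne0$, $\tau<1/2$ and $\epsilon\in(0,1)$ be fixed. With probability tending to one, for some $n\in[n_0,n_0+m/2)$, an observation at a time $t\le\epsilon n_0$ is labelled typical by exactly one of $\hat{\mathcal I}_n$ and $\hat{\mathcal I}_{n+1}$.*

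**Proof:** Section 5.3.3.

In (a), one observation replaces every segment that ends in a stretch of order $N_*$ windows. In (b), it changes the categorisation of data near the very start of the anomaly. Consequently, an implementation that freezes its output after a lag of $o(mN_*)$ cannot reproduce SCAPA.

These results leave some matters open. We do not identify the constant in Proposition 1 in general, nor bound the depth of revisions at much later times. The mean and variance cost, and an estimated baseline, are not covered.

## 4 A Modified Recursion

One remedy is to drop the cap and rely on pruning (Romano et al., 2026). If a hard bound on the work per observation is required, it suffices to let recent segments be extended.

Let $\sigma(k)$ be the left endpoint of the last segment reported at time $k$, when there is one. In (2.1), replace $\mathcal S_n$ by
$$\mathcal S_n\cup\{\sigma(k):n-m\le k<n\}.$$
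For each extra candidate we store the value of $F$ and the cumulative sums of $x_t$ and $x_t^2$. There are at most $2m$ candidates, and segments may now be longer than $m$. Nothing changes before the first alarm, so the run length to false alarm and the detection delay are unaffected.

**Proposition 4.** *In the model of Section 2, let $\mu\in\mathbb R$, $\lambda>0$ and $1\le m\le\infty$. With probability at least $1-2e^{-\lambda/78}$, the modified recursion reports at most one segment at every time $n\le e^{\lambda/13}$.*

**Proof:** Section 5.3.4.

The case $m=\infty$ is SCAPA without a cap. The constants have not been optimised.

## References

Coffman, E. G. and Shor, P. W. (1991). A simple proof of the $O(\sqrt n\log^{3/4}n)$ upright matching bound. *SIAM J. Discrete Math.*, 4.

Ding, J. and Wirth, M. (2023). Correlation length of the two-dimensional random field Ising model via greedy lattice animal. *Duke Math. J.*, 172.

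Dirksen, S. (2015). Tail bounds via generic chaining. *Electron. J. Probab.*, 20.

Esseen, C.-G. (1958). On mean central limit theorems. *Kungl. Tekn. Högsk. Handl. Stockholm*, 121.

Fisch, A. T. M., Bardwell, L. and Eckley, I. A. (2020). Real time anomaly detection and categorisation. arXiv:2009.06670.

Fisch, A. T. M., Eckley, I. A. and Fearnhead, P. (2018). A linear time method for the detection of point and collective anomalies. arXiv:1806.01947.

Hammersley, J. M. (1972). A few seedlings of research. *Proc. Sixth Berkeley Symp. Math. Statist. Probab.*, 1.

Jackson, B. et al. (2005). An algorithm for optimal partitioning of data on an interval. *IEEE Signal Process. Lett.*, 12.

Juodakis, J. and Marsland, S. (2020). Epidemic changepoint detection in the presence of nuisance changes. arXiv:2008.08240.

Killick, R., Fearnhead, P. and Eckley, I. A. (2012). Optimal detection of changepoints with a linear computational cost. *J. Amer. Statist. Assoc.*, 107.

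Lai, T. L. (1998). Information bounds and quick detection of parameter changes in stochastic systems. *IEEE Trans. Inform. Theory*, 44.

Leighton, T. and Shor, P. (1989). Tight bounds for minimax grid matching with applications to the average case analysis of algorithms. *Combinatorica*, 9.

Otto, F., Palmieri, M. and Wagner, C. (2025). On minimizing curves in a Brownian potential. arXiv:2503.12471.

Rhee, W. T. and Talagrand, M. (1988). Exact bounds for the stochastic upward matching problem. *Trans. Amer. Math. Soc.*, 307.

Romano, G., Liehrmann, A., Fearnhead, P. and Rigaill, G. (2026). Papillon: pruning dynamic programming for univariate changepoint detection by comparing means. arXiv:2612.34762.

Shor, P. W. (1986). The average-case analysis of some on-line algorithms for bin packing. *Combinatorica*, 6.

Šrámek, R., Brejová, B. and Vinař, T. (2007). On-line Viterbi algorithm for analysis of long biological sequences. *Proc. WABI 2007*.

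Talagrand, M. (2014). *Upper and Lower Bounds for Stochastic Processes.* Springer.

Willsky, A. S. and Jones, H. L. (1976). A generalized likelihood ratio approach to the detection and estimation of jumps in linear systems. *IEEE Trans. Automat. Control*, 21.

Yao, Y.-C. (1988). Estimating the number of change-points via Schwarz' criterion. *Statist. Probab. Lett.*, 6.

## 5 Supplementary Material

### 5.1 Notation

We write "whp" for "with probability tending to one". The constants $c,C>0$ depend at most on $\mu_*$ and may change between lines. Terms $o(\cdot)$ are deterministic and uniform over reports, but may depend on fixed parameters such as $\tau$. We always take $\lambda$ large.

Put $\ell=\log\lambda$, $p=\Phi(-|\mu|/2)$ and $\kappa=\log(1+\nu/\lambda)$. Then $\kappa\le\log m=o(\lambda)$, and concavity gives $\kappa\ge p\log(1+m/\lambda)$. Hence
$$N_*\to\infty,\qquad N_*\le\lambda^2\ell^{-3/2},\qquad N_*\kappa\le\lambda,\qquad N_*p=o(\lambda).\tag{5.1}$$
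If $\mu$ is fixed, then $\kappa=\log(m/\lambda)+O(1)$ and $N_*\sim\lambda/\kappa=o(\lambda)$.

For a set $J$ of times, let $S(J)=\sum_{t\in J}\eta_t$ and $Y(J)=-\mu^2|J|-2\mu S(J)$. For a report on $(a,n]$, define
$$G=|U|,\qquad D=\sum_k(m-|I_k|)=Km-(n-a)+G,$$
$$Z=\sum_k\Big(\frac{S(I_k)^2}{|I_k|}-1\Big),\qquad \Gamma=Y(U)+Z .$$
These four quantities are additive when a report is split at a cut. Expanding the squares shows that the cost of the report equals
$$\sum_{a<t\le n}\eta_t^2+(\lambda-1)K-\Gamma .$$
For a report on $(0,n]$, put $j=K-\lceil n/m\rceil$. Then $\hat{\mathcal I}_n$ maximises
$$V=\Gamma-(\lambda-1)j .$$

Consider the report with $U=\emptyset$ that cuts at the multiples of $m$. It has $j=0$, and its $V$ is a sum of independent centred $\chi_1^2$ variables. Apply Kolmogorov's inequality to the full segments, and bound the last term below by $-1$. For fixed $\tau$ this gives, whp,
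$$V(\hat{\mathcal I}_n)\ge-o(\lambda)\quad\text{for all }n\le\tau mN_* .\tag{5.2}$$

### 5.2 Auxiliary Results

**Lemma 1.** *Fix $\varrho\ge0$, $\epsilon\in(0,1/2]$ and $b>0$. Suppose a report on $(0,n]$ satisfies $\Gamma\le\varrho\lambda+\epsilon\lambda D/m-bG$.*

- *If $j\ge0$, then $V\le(\varrho+\epsilon)\lambda-j\big((1-\epsilon)\lambda-1\big)$.*
- *If $j<0$ and $m\lceil n/m\rceil-n\le2m/3$, then $V\le\varrho\lambda$.*

**Proof.** In the first case $D\le(j+1)m+G$. In the second, $D\le G$ and $G\ge n-Km\ge|j|m/3$. In both, terms of order $\lambda G/m$ are absorbed by $bG$. ∎

For i.i.d. standard normal variables $\xi_{k,i}$, let
$$M(N,d)=\mathbb E\max_{0\le h_1\le\dots\le h_N\le d}\ \sum_{k=1}^N\sum_{i=1}^{h_k}\xi_{k,i}.$$
The next lemma is a Gaussian form of the up-right matching theorem. It is not new in substance, and its lower bound adapts the construction of Shor (1986). We include a proof because we need it on a rectangular grid.

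**Lemma 2.** *We have $M(N,d)\le C\sqrt{Nd}\,(\log 2N)^{3/4}$. If $r=\min(N,d)$ is large enough, then $M(N,d)\ge c\sqrt{Nd}\,(\log r)^{3/4}$.*

**Proof.** *Upper bound.* Give $n$ independent uniform points in the unit square independent random signs. Match as many plus points as possible to distinct minus points lying below and to their left. The expected number of unmatched points is $O(\sqrt n(\log n)^{3/4})$ (Leighton and Shor, 1989; Coffman and Shor, 1991). The sum of the signs under any non-increasing graph is at most the number of unmatched points. By reflection, the same expected bound holds for the maximal sum under a non-decreasing graph.

Take a Poisson($N^4$) number of points and an $N\times N$ grid. The signed count in each cell is a sum of $N^2$ i.i.d. centred variables of unit variance, with a fixed law. By the $L^1$ Berry–Esseen theorem (Esseen, 1958), it can be coupled to $N\xi_{k,i}$ with mean error $O(1)$. Thus $N\,M(N,N)\le CN^2(\log 2N)^{3/4}$.

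For general $d$, write $\sum_{i\le h}\xi_{k,i}=\sqrt d\,B_k(h/d)$ with independent Brownian motions $B_k$. Round each $h_k/d$ down to a multiple of $1/N$. The largest resulting change in $B_k$ has mean at most $C\sqrt{\log(2N)/N}$. Therefore
$$M(N,d)\le\sqrt{d/N}\,M(N,N)+C\sqrt{Nd\log 2N}.$$

*Lower bound.* Let $\mathcal W$ be white noise on the unit square, and take $\xi_{k,i}$ to be $\sqrt{Nd}$ times its mass on cell $(k,i)$ of the $N\times d$ grid. Put
$$J=\lfloor\tfrac12\log_4r\rfloor,\qquad \epsilon=1/(4\sqrt J),\qquad w_i=\epsilon4^{-i}.$$
We build non-decreasing functions $f_0,\dots,f_J$ from $[0,1]$ onto itself, starting from $f_0(x)=x$. The function $f_i$ is linear on each of the $4^i$ grid intervals $Q$ of length $4^{-i}$.

Call $Q$ active if the slope of $f_i$ on it is at least $\epsilon$. On inactive intervals put $f_{i+1}=f_i$. For active $Q$, let $\phi_Q$ be the tent on $Q$ with slopes $\pm\epsilon$ and height $w_i/2$, and let
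$$E_Q=\{(x,y):x\in Q,\ |y-f_i(x)|<\phi_Q(x)-w_{i+1}\}.$$
This set has area $\epsilon16^{-i}/8$. On $Q$, put $f_{i+1}=f_i+\phi_Q$ if $\mathcal W(E_Q)>0$, and $f_{i+1}=f_i-\phi_Q$ otherwise.

The tubes $\mathcal T_i=\{|y-f_i(x)|\le w_i\}$ are nested, and $E_Q\subseteq\mathcal T_i\setminus\mathcal T_{i+1}$. So the sets examined are disjoint, and each carries fresh noise. Moreover, $E_Q$ lies below $\mathcal T_J$ if $\mathcal W(E_Q)>0$, and above it otherwise.

The slope at a given point is a symmetric random walk with steps $\pm\epsilon$, started at $1$ and stopped below $\epsilon$. By Kolmogorov's inequality, it stops with probability at most $J\epsilon^2/(3/4)^2=1/9$. The expected number of active intervals at stage $i$ is thus at least $\frac89 4^i$.

Let $h_k=\lfloor d\,f_J((k-1)/N)\rfloor$, and let $\Lambda$ be the union of the cells $(k,i)$ with $i\le h_k$. Its upper boundary is within $(2+J\epsilon)/r\le w_J$ of $f_J$. Hence $\Lambda$ contains the sets $E_Q$ of positive mass and misses the others. Given the examined masses, the rest of $\Lambda$ has mean zero. Therefore
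$$\frac{M(N,d)}{\sqrt{Nd}}\ge\mathbb E\,\mathcal W(\Lambda)=\mathbb E\sum_Q\max(\mathcal W(E_Q),0)\ge cJ\sqrt\epsilon\ge cJ^{3/4}.\qquad∎$$

For $1\le d\le m/4$, let $\mathcal R(a,K,d)$ be the set of reports with $K$ segments, all to the right of $e_0=a$, such that
$$\sum_{k=1}^K\big[(m-|I_k|)+(s_k-e_{k-1})\big]\le d .$$

**Lemma 3.** *Let $K\le\lambda^2$ and $\mathcal R\subseteq\mathcal R(a,K,d)$. For $\mathcal I\in\mathcal R$, let $w_k(\mathcal I)$ be a vector supported on $I_k$. Suppose that*
$$\|w_k(\mathcal I)\|\le\varsigma\le1,\qquad\|w_k(\mathcal I)-w_k(\mathcal I')\|^2\le2|I_k\triangle I_k'|/m .$$
*Then, with probability at least $1-3\lambda^{-5}$,*
$$\max_{\mathcal I\in\mathcal R}\Big|\sum_k\big(\langle w_k,\eta\rangle^2-\|w_k\|^2\big)\Big|\le C\Big(\varsigma\sqrt{Kd/m}\;\ell^{3/4}+\sqrt{K\ell}+\ell\Big).$$
*In particular, this bound holds for $|Z|$ with $\varsigma=1$.*

**Proof.** Write $X(\mathcal I)$ for the sum. Encode $\mathcal I$ by $z=(h,u)$, where
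$$h_k=\sum_{i\le k}(m-|I_i|),\qquad u_k=\sum_{i\le k}(s_i-e_{i-1}).$$
Both sequences are non-decreasing, with values in $[0,d]$. Also $s_k=a+(k-1)m+u_k-h_{k-1}$ and $e_k=a+km+u_k-h_k$.

Let $W$ be the matrix with columns $w_k$. These are orthogonal, so $\|W\|_{op}\le\varsigma$. Each row of $W-W'$ has at most two non-zero entries, so $\|W-W'\|_{op}^2\le2\max_k\|w_k-w_k'\|^2$. It follows that
$$\|WW^\top-W'W'^\top\|_F\le C\varsigma\sqrt{\|z-z'\|_1/m},$$
$$\|WW^\top-W'W'^\top\|_{op}\le C\varsigma\sqrt{\|z-z'\|_\infty/m}.$$
Let $\mathsf d_2$ and $\mathsf d_1$ be large constant multiples of the two right-hand sides, in that order. By the Hanson–Wright inequality,
$$\mathbb P\big(|X(\mathcal I)-X(\mathcal I')|>\sqrt v\,\mathsf d_2+v\,\mathsf d_1\big)\le2e^{-v}\quad\text{for all }v\ge0 .$$
For such a process, Theorem 3.5 of Dirksen (2015) states the following. For any $\mathcal I_0$ and $v\ge1$, with probability at least $1-e^{-v}$,
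$$\max_{\mathcal I}|X(\mathcal I)-X(\mathcal I_0)|\le C\big(\gamma_2(\mathsf d_2)+\gamma_1(\mathsf d_1)+\sqrt v\operatorname{diam}\mathsf d_2+v\operatorname{diam}\mathsf d_1\big).$$
Here $\gamma_1$ and $\gamma_2$ are Talagrand's functionals. We use two standard bounds on them (Talagrand, 2014, Chapter 2).

First, $\gamma_2$ is at most $C$ times the expected maximum of a centred Gaussian process with that canonical metric. The metric $\sqrt{\|z-z'\|_1}$ belongs to the sum of two independent copies of the process in Lemma 2. Hence $\gamma_2(\mathsf d_2)\le C\varsigma\sqrt{Kd/m}\,\ell^{3/4}$.

Second, $\gamma_1$ is at most $C$ times the integral of the logarithm of the covering numbers. Let $y\in(0,1]$ and $r=\lceil y^{-2}\rceil$. Rounding $z$ down to multiples of $d/r$ gives a cover by $\binom{K+r}{r}^2$ sets of $\mathsf d_1$-diameter at most $C\varsigma y\sqrt{d/m}$. We have
$$\log\tbinom{K+r}{r}\le r\log(1+K/r)+K\log(1+r/K).$$
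Using $r\le2y^{-2}$ and rescaling $y$ by $\sqrt K$, the integral of this over $y\in(0,1]$ is at most $C\sqrt K$. So $\gamma_1(\mathsf d_1)\le C\varsigma\sqrt{Kd/m}$.

The two diameters are at most $C\sqrt K$ and $C$. Also, $|X(\mathcal I_0)|\le C(\sqrt{Kv}+v)$ with probability at least $1-2e^{-v}$. Taking $v=5\ell$ proves the bound.

For $Z$, take $w_k=\mathbf 1_{I_k}/\sqrt{|I_k|}$. Then $\|w_k-w_k'\|^2\le2|I_k\triangle I_k'|/(|I_k|+|I_k'|)$, and both lengths exceed $m/2$. ∎

We next bound the contribution of the points labelled typical. For $\theta\in(0,1/2)$ and $b>0$, put $Y_g=Y((0,g])$ and
$$q=\sum_{g\ge1}\mathbb E\big[e^{\theta(Y_g+bg)};\ Y_g+bg>0\big].$$

**Lemma 4.** *Let $\alpha=\alpha(\lambda)\in(0,1]$. Whp, every report on every $(a,n]\subseteq(0,m\lambda^2]$ satisfies*
$$Y(U)\le\alpha(D+G)-bG+\theta^{-1}\Big[(K+1)\log\Big(1+\frac{3q}{\theta\alpha}\Big)+7\log m\Big].$$
*If $\theta=1/8$ and $b=b_*:=\min(1,\mu_*^2/4)$, then $q\le Cp$. If $\mu$ is fixed and $b=(1-2\theta)\mu^2/2$, then $q<\infty$ for every $\theta\in(0,1/2)$.*

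**Proof.** The gaps of a report are $J_k=(e_k,s_{k+1}]$ for $0\le k\le K$, where $e_0=a$ and $s_{K+1}=n$. Let $k_1<\dots<k_r$ index the gaps with $Y(J_k)+b|J_k|>0$. Define
$$f_1=e_{k_1}-a-k_1m,\qquad f_i=e_{k_i}-s_{k_{i-1}+1}-(k_i-k_{i-1})m\quad(i\ge2).$$
Each $f_i$ is the total length of the intervening gaps, minus the total shortfall from $m$ of the intervening segments. Hence $\sum_i|f_i|\le D+G$. Given $a$, the triples $(k_i,f_i,|J_{k_i}|)$ determine the selected gaps.

Consider all lists of such triples with $0\le k_1<\dots<k_r\le K$ that describe disjoint, non-empty intervals $J^{(i)}$ to the right of $a$. The empty list is included. Let $\Xi_{a,K}$ be the sum over these lists of
$$\prod_i e^{\theta(Y(J^{(i)})+b|J^{(i)}|-\alpha|f_i|)}\,\mathbf 1\{Y(J^{(i)})+b|J^{(i)}|>0\}.$$
Then $Y(U)+bG\le\alpha(D+G)+\theta^{-1}\log\Xi_{a,K}$.

By independence and the bound $\sum_{f\in\mathbb Z}e^{-\theta\alpha|f|}\le3/(\theta\alpha)$,
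$$\mathbb E\,\Xi_{a,K}\le\big(1+3q/(\theta\alpha)\big)^{K+1}.$$
There are at most $2m^6$ pairs $(a,K)$. Markov's inequality with factor $m^7$ proves the first claim.

The last claim follows from $\mathbb Ee^{\theta Y_g}=e^{-g\theta(1-2\theta)\mu^2}$. For the remaining claim, note that $Y_1$ has density
$$\varphi(y)=\varphi(0)\,e^{-y/4-y^2/(8\mu^2)},\qquad p/4\le\varphi(0)\le Cp,\tag{5.3}$$
where the bounds on $\varphi(0)$ are those for Mills' ratio. The term $g=1$ of $q$ is therefore at most $Cp$. Each later term is at most $\mathbb Ee^{(Y_g+b_*g)/4}=e^{-g(\mu^2/8-b_*/4)}$. These terms sum to at most $Ce^{-\mu^2/4}\le Cp$. ∎

**Lemma 5.** *Fix $\tau>0$, and let $A=\sqrt{\tau N_*}\,\ell^{3/4}+\log m$. Whp, every report on every $(a,n]\subseteq(0,m\lambda^2]$ with $n-a\le\tau mN_*$ satisfies the following.*

*(i) $|Z|\le CA\,\big(1+(D+G)/m\big)$.*

*(ii) $\Gamma\le C(\sqrt\tau+\tau)\,\lambda\,(1+D/m)-b_*G/2$.*

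*(iii) If $a=0$, then $\Gamma\le o(\lambda)+b_*D/4-b_*G/2$.*

*(iv) If $\mu$ and $\epsilon>0$ are fixed, then $\Gamma\le(2\tau+\epsilon)\lambda+\epsilon\lambda D/m-b'G$, for a constant $b'=b'(\mu,\tau,\epsilon)>0$.*

**Proof.** By (5.1), $A\le\sqrt\tau\,\lambda+o(\lambda)$. Also $K\le\tau N_*+D/m$.

(i) Apply Lemma 3 to $\mathcal R(a',K',\lfloor m/4\rfloor)$, for all $K'\le2\tau N_*$ and all multiples $a'\le m\lambda^2$ of $\lfloor m/8\rfloor$. There are $O(\lambda^4)$ such families, so whp $|Z|\le CA$ on all of them. By a union bound, whp $S(I)^2/|I|\le14\log m$ for all intervals $I\subseteq(0,m\lambda^2]$.

Given a report, let
$$\Omega_k=\sum_{i\le k}\big[(m-|I_i|)+(s_i-e_{i-1})\big]\le D+G .$$
Call $k$ a break if $k=1$ or $\lfloor8\Omega_k/m\rfloor>\lfloor8\Omega_{k-1}/m\rfloor$. There are at most $1+8(D+G)/m$ breaks, and each contributes at most $CA$ to $|Z|$. Along the run of non-breaks that follows a break $k$, the sequence $\Omega$ increases by less than $m/8$. The run therefore belongs to one of the families above, with $a'$ the last grid point not exceeding $e_k$. It too contributes at most $CA$.

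(ii) Use Lemma 4 with $\theta=1/8$, $b=b_*$ and $\alpha=\epsilon\lambda/m$, where $\epsilon=\min(1,\sqrt\tau)$. By concavity, the logarithm there is at most $C\kappa/\epsilon$. With (5.1), this gives
$$Y(U)\le\epsilon\lambda(D+G)/m-b_*G+C\tau\lambda/\epsilon+o(\lambda)(1+D/m).$$
Add (i), and absorb the terms of order $\lambda G/m$ into $b_*G/2$.

(iii) Use instead $\alpha=b_*/8$. The logarithm is now at most $Cp$. Since $N_*p=o(\lambda)$,
$$Y(U)\le o(\lambda)+(b_*/8+o(1))D-7b_*G/8 .$$
It remains to show that $|Z|\le o(\lambda)+o(1)(D+G)$. If $D+G>\sqrt{\lambda m}$, this follows from (i). Otherwise the report lies in $\mathcal R(0,K,\lfloor\sqrt{\lambda m}\rfloor)$ with $K\le2\tau N_*$. Lemma 3, applied for each such $K$, then gives $|Z|=o(\lambda)$.

(iv) Here $A=o(\lambda)$. Choose $\theta<1/2$ with $\tau/\theta<2\tau+\epsilon$. Use Lemma 4 with $b=(1-2\theta)\mu^2/2$ and $\alpha=\epsilon\lambda/(2m)$. The logarithm is $\kappa+O(1)$, so
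$$Y(U)\le(\tau/\theta+o(1))\lambda+(\epsilon/2+o(1))\lambda D/m-(b-o(1))G .$$
Adding (i) proves the claim with $b'=b/2$. ∎

**Lemma 6.** *Fix $\tau>0$. Let $N=\lfloor\tau N_*\rfloor$ and $\psi=\min(\tau,\sqrt\tau)$, and let $n$ be $Nm$ or $Nm+\lfloor m/2\rfloor$. Whp there is a report on $(0,n]$ with $K\le N+1$ and $\Gamma\ge c\psi\lambda$. If $\mu$ is fixed, then $c\psi$ may be replaced by $2\tau-\epsilon$, for any fixed $\epsilon>0$.*

**Proof.** Put $H=H_0\tau/\psi^2\ge H_0$, where the constant $H_0\ge1$ is chosen in Case 2. By passing to subsequences, we may assume that one of the following two cases holds throughout.

*Case 1: $\lambda\kappa\le H\ell^{3/2}$.* Here $N\ge\tau\lambda^2/(3H\ell^{3/2})$. So it suffices to find a report with $U=\emptyset$ and $Z\ge c\sqrt N\ell^{3/4}$.

Let $d=\lfloor\delta m\rfloor$, for a small constant $\delta\le1/4$. For $0=h_0\le h_1\le\dots\le h_N\le d$, take
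$$I_k=\big((k-1)m-h_{k-1},\ km-h_k\big],\qquad k\le N,$$
followed by $(Nm-h_N,n]$ if this is non-empty. Define
$$X_k=S\big(((k-1)m,\,km-d]\big),\qquad P_k(h)=S\big((km-h,\,km]\big),$$
with $P_0=0$ and $X_{N+1}=0$. The $X_k$ and the walks $P_k$ on $\{0,\dots,d\}$ are all independent. We have $S(I_k)=X_k+R_k$, where
$$R_k=P_{k-1}(h_{k-1})+P_k(d)-P_k(h_k).$$
Since $|I_k|\le m$, we may bound $S(I_k)^2/|I_k|$ below by $S(I_k)^2/m$. Summing over $k\le N$ gives
$$Z+2\ \ge\ \sum_k\frac{X_k^2-\mathbb EX_k^2+2X_kP_k(d)}m+\sum_k\frac{R_k^2-\mathbb ER_k^2}m+\frac2m\sum_k(X_{k+1}-X_k)P_k(h_k).$$

The first sum does not depend on $h$, and is $O_P(\sqrt N)$.

For the second sum, apply Lemma 3 with $w_k$ equal to $m^{-1/2}$ times the indicator of $I_k\setminus((k-1)m,km-d]$, and with $\varsigma=\sqrt{d/m}$. Whp this sum is at most $(C\delta+o(1))\sqrt N\ell^{3/4}$ in absolute value, for all $h$.

For the last term, condition on the $X_k$. The events $|X_{k+1}-X_k|\ge\sqrt m/2$, for $k<N$, are one-dependent and have probability above $0.6$. So whp at least $N/2$ of them occur. By the Sudakov–Fernique inequality and Lemma 2, the maximum of the last term over $h$ then has conditional mean at least
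$$m^{-1/2}M(\lceil N/2\rceil,d)\ge c\sqrt{\delta N}\,\ell^{3/4}.$$
Here we used $\min(N/2,d)\ge\lambda$. By the Gaussian Poincaré inequality, the conditional variance of the maximum is at most $4dm^{-2}\sum_k(X_{k+1}-X_k)^2=O_P(N)$.

Hence, whp, $\max_hZ\ge(c\sqrt\delta-C\delta-o(1))\sqrt N\ell^{3/4}$. Taking $\delta$ small completes this case.

*Case 2: $\lambda\kappa>H\ell^{3/2}$.* Here $\lambda/(2\kappa)\le N_*\le\lambda^2/(H\ell^{3/2})$. We place boxes along a diagonal, as in the classical lower bound for increasing subsequences (Hammersley, 1972).

Given $y\ge1$ and an integer $B\le N$, put
$$g=\lceil y/\mu^2\rceil,\qquad w=\lfloor m/(4B)\rfloor,\qquad r=\lfloor N/B\rfloor .$$
Both of our choices below have $Bg=O(\lambda)$, so that $w\ge g$. For $i\le B$, box $i$ consists of the intervals $(km-f-g,\,km-f]$ with
$$(i-1)r<k\le ir,\qquad f=(i-1)w+vg,\qquad v=0,\dots,\lfloor w/g\rfloor-1 .$$
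All these intervals are disjoint, and each box contains at least $Nm/(32B^2g)$ of them.

From every box that contains an interval $J$ with $Y(J)\ge y$, choose one such interval. Leave the chosen intervals uncovered. Cover the rest from left to right by segments of length $m$, stopping a segment early when it meets a chosen interval or $n$.

The chosen offsets $f$ increase and stay below $m/4$. So a chosen interval with index $k$ directly follows the $k$th segment, and segment $N+1$, if needed, reaches $n$. Thus $K\le N+1$ and $D+G\le2m$.

Each interval qualifies with probability
$$\pi=\Phi\Big(-\frac{y+g\mu^2}{2|\mu|\sqrt g}\Big)\ge c\,p\,e^{-y}.$$
If $y\le\mu^2$, the inequality follows by integrating (5.3) over $[y,y+1]$. Otherwise $y\le g\mu^2\le2y$, so that $\pi\ge\Phi(-\sqrt{9y/8})\ge ce^{-y}$.

Take $y=\max(1,\kappa/2)$ and $B=\lfloor\psi\lambda/(8y)\rfloor$. Then $B\le N$, $B\to\infty$ and $g\le Cy$. Since $N\ge\tau\lambda/(4\kappa)$ and $\psi^2\le\tau$, the expected number of qualifying intervals in a box is at least
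$$c\,\frac{y}{\kappa}\,\frac{\nu}{\lambda}\,e^{-y}=c\,\frac y\kappa\,(e^\kappa-1)\,e^{-y}\ge c .$$
The boxes are independent. So whp $Y(U)\ge cBy\ge c_1\psi\lambda$, where $c_1$ does not depend on $H_0$. Lemma 5(i), applied with $2\tau$, gives $|Z|\le C\psi\lambda/\sqrt{H_0}+o(\lambda)$. Taking $H_0$ large completes this case.

*Fixed $\mu$.* Use the construction of Case 2 with $B=N$ and $y=(2-\zeta)\kappa$, for a small fixed $\zeta>0$. Now $g\mu^2=y+O(1)$, so $\pi=e^{-(1+o(1))y/2}$. Each box contains at least a constant multiple of $m/\lambda\ge e^\kappa$ intervals. It therefore contains a qualifying one with probability tending to one. Hence, whp, $Y(U)\ge(2-\zeta-o(1))\tau\lambda$. Finally, $Z\ge-K=-o(\lambda)$. ∎

### 5.3 Proofs

#### 5.3.1 Proof of Proposition 1

For the lower bound, choose $\tau$ so small that the factor $C(\sqrt\tau+\tau)$ in Lemma 5(ii) is at most $1/4$. Apply Lemma 1 with $\varrho=\epsilon=1/4$. Whp, every report with $n\le\tau mN_*$ and $j\ge1$ has $V\le1-\lambda/4$. By (5.2), no such report is optimal. Hence $T>\tau mN_*$ whp.

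For the upper bound, fix any $\tau$ and let $n=m\lfloor\tau N_*\rfloor$. A report on $(0,n]$ with $j\le0$ has $D=G+jm$. So $D\le G$ and $|j|\le G/m$. By Lemma 5(iii), whp all such reports satisfy
$$V\le o(\lambda)-b_*G/4+\lambda G/m\le o(\lambda)-b_*G/8 .\tag{5.4}$$
Now take $\tau$ so large that $c\psi\ge2$ in Lemma 6. The report given by that lemma has $j\le1$, and hence $V\ge\lambda$. The optimal report therefore has $j\ge1$, so $T\le\tau mN_*$ whp. ∎

#### 5.3.2 Proof of Proposition 2

Since $N_*\sim\lambda/\log(m/\lambda)$, we must show that $T/(mN_*)\to1/2$ in probability.

If $\tau<1/2$, choose $\epsilon>0$ with $2\tau+3\epsilon<1$. By Lemmas 5(iv) and 1, whp every report with $n\le\tau mN_*$ and $j\ge1$ has $V\le(2\tau+3\epsilon-1)\lambda+1$. Together with (5.2), this gives $T>\tau mN_*$.

If $\tau>1/2$, choose $\epsilon<2\tau-1$. At time $n=m\lfloor\tau N_*\rfloor$, Lemma 6 gives whp a report with $V\ge(2\tau-\epsilon-1)\lambda$. Together with (5.4), this gives $T\le\tau mN_*$. ∎

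#### 5.3.3 Proof of Proposition 3

Let $n_1=n_0+\lfloor m/2\rfloor$, and write $\mathcal I=\hat{\mathcal I}_{n_0}$ and $\mathcal I'=\hat{\mathcal I}_{n_1}$. All statements below hold whp.

In both parts $T>n_0$, by Propositions 1 and 2. So $\mathcal I$ has $j\le0$, and (5.2) and (5.4) give $D(\mathcal I)\le G(\mathcal I)=o(\lambda)$. By Lemma 5(iii), for every cut $a$ of $\mathcal I$,
$$\text{the restriction of }\mathcal I\text{ to }(0,a]\text{ has }G=o(\lambda)\text{ and }\Gamma\le o(\lambda).\tag{5.5}$$
At time $n_1$, the report of Lemma 6 has $j\le0$. Hence $V(\mathcal I')\ge c\psi\lambda$. For fixed $\mu$, we also have $V(\mathcal I')\ge(2\tau-\zeta)\lambda$ for any fixed $\zeta>0$.

*(a)* Suppose that $\mathcal I$ and $\mathcal I'$ have a common cut $a\in[(1-\epsilon)n_0,n_0]$. Then they agree on $(0,a]$, where (5.5) applies. On $(a,n_1]$, apply Lemma 5(ii) with $2\epsilon\tau$ in place of $\tau$. Adding the two parts gives
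$$\Gamma(\mathcal I')\le2\zeta\lambda+\zeta\lambda D(\mathcal I')/m-b_*G(\mathcal I')/2,$$
where $\zeta=\zeta(\epsilon)\to0$ as $\epsilon\to0$. By Lemma 1, $V(\mathcal I')\le3\zeta\lambda$. For small $\epsilon$ this contradicts $V(\mathcal I')\ge c\psi\lambda$. So there is no such common cut.

Now suppose that, for every $n\in[n_0,n_1)$, the reports $\hat{\mathcal I}_n$ and $\hat{\mathcal I}_{n+1}$ had a common cut $a_n\in[(1-\epsilon)n_0,n]$. They would then agree on $(0,a_n]$. So $\min_na_n\le n_0$ would be a cut of all these reports, including $\mathcal I$ and $\mathcal I'$. This has just been excluded.

*(b)* It suffices to show that $\mathcal I$ and $\mathcal I'$ label some $t\le\epsilon n_0$ differently, since that label must then change at some intermediate step. Suppose that they do not.

Let $a$ be the last cut of $\mathcal I'$ not exceeding $\epsilon n_0$, so that $a>\epsilon n_0-m$. The points of $(0,a]$ labelled typical by $\mathcal I'$ are exactly those labelled typical by a restriction of $\mathcal I$ as in (5.5). That restriction has $Z\ge-\tau N_*=-o(\lambda)$. So these points number $o(\lambda)$ and have $Y\le o(\lambda)$. By Lemma 5(i), the restriction of $\mathcal I'$ to $(0,a]$ therefore has $\Gamma\le o(\lambda)(1+D/m)$.

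We have $n_1-a\le(1-\epsilon/2)\tau mN_*$. Applying Lemma 5(iv) on $(a,n_1]$ and adding the two parts gives, for any small fixed $\zeta>0$,
$$\Gamma(\mathcal I')\le\big((2-\epsilon)\tau+2\zeta\big)\lambda+\zeta\lambda D(\mathcal I')/m-b'G(\mathcal I').$$
By Lemma 1, $V(\mathcal I')\le((2-\epsilon)\tau+3\zeta)\lambda$. If $4\zeta<\epsilon\tau$, this contradicts $V(\mathcal I')\ge(2\tau-\zeta)\lambda$. ∎

#### 5.3.4 Proof of Proposition 4

Consider the event that $S(I)^2/|I|<\lambda/3$ for all intervals $I\subseteq(0,e^{\lambda/13}]$. By a union bound, it has probability at least $1-2e^{2\lambda/13-\lambda/6}=1-2e^{-\lambda/78}$.

On this event, suppose that $n\le e^{\lambda/13}$ is the first time at which more than one segment is reported. The report then consists of $I_2=(s_2,n]$, appended to the report at time $s_2$. The latter has exactly one segment, $I_1=(s_1,e_1]$.

We cannot have $s_2=\sigma(k)$ for any $k<n$, since the report at time $k$ would then have had two segments. So $s_2\ge n-m$, and $s_1=\sigma(s_2)$ is a candidate at time $n$. The report at time $s_1$ is empty, so the single segment $(s_1,n]$ is available.

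The cost of the two-segment report exceeds that of this single segment by at least
$$\lambda-Y((e_1,s_2])-\frac{S(I_1)^2}{|I_1|}-\frac{S(I_2)^2}{|I_2|}.$$
Completing the square shows that $Y(J)\le S(J)^2/|J|$ for every non-empty interval $J$. The excess is therefore positive, which contradicts the choice made by the recursion. ∎
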